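# A short complexity proof for a long-step interior point framework for linear optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** E.-Nagy and Varga proved that an Ai–Zhang-type long-step method for linear programming needs $O(\sqrt n\log(\mathbf x_0^T\mathbf s_0/\varepsilon))$ iterations for every search direction in a certain function class. Their theorem assumes a strictly feasible starting point in a wide neighborhood and suitable values of two parameters. We give a short, self-contained proof under the same assumptions, with the same step-lengths and the same constant. It consists of summing three scalar inequalities. A single one-norm estimate shows that the new point is strictly feasible, lies in the domain of the direction function, and belongs to the neighborhood. The argument also permits weaker conditions on the parameters and, with a different step-length, removes the upper limit 2 on one constant in the definition of the class.

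**Keywords.** Linear programming, Interior point methods, Wide neighborhood, Algebraically equivalent transformation technique

**JEL classification number.** C61

## 1. Introduction.

Long-step interior point algorithms (IPAs) work in wide neighborhoods of the central path, and their classical iteration bounds exceed those of short-step IPAs by a factor of $\sqrt n$. Ai and Zhang [2] removed this factor for monotone linear complementarity problems. They split the right-hand side of the Newton system into its positive and negative parts and gave each of the two resulting directions its own step-length. Li and Terlaky [8] carried the idea over to semidefinite optimization, and Potra [9] to sufficient complementarity problems.

The algebraically equivalent transformation (AET) technique of Darvay [3] produces further search directions, each described by a scalar function $p$. Darvay and Takács [4] used one of them in a long-step IPA for linear programming (LP). E.-Nagy and Varga [5] then treated a whole class of functions $p$ at once. Their main result, [5, Theorem 3.12], gives the bound $O(\sqrt n\log(\mathbf x_0^T\mathbf s_0/\varepsilon))$ when $p$, the parameters and the starting point satisfy the conditions recalled in Section 3. Their proof, the only earlier one known to us, adapts the scheme of [2] and passes through eleven lemmas, three propositions and two corollaries.

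This paper derives the theorem from two short lemmas. The main observation is that the linearized step leaves each scaled complementarity product short of its target by at most the *square* of the corresponding positive right-hand side entry. The second-order term of the step is also made of squares. The two errors can therefore be added coordinatewise and summed in one estimate, inequality (3.4) below.

This estimate replaces the separate bounds on the linear part, the second-order part and the new products in [5, Lemmas 3.2–3.4, 3.7, 3.8 and 3.10]. Three other ingredients are no longer needed:

- the lower bound on the current products [5, Corollary 3.1];
- the lower bound on the new duality gap [5, Lemma 3.5];
- the positivity result [2, Proposition 3.2].

Several of our tools come from earlier work. The algorithm and the assumptions are those of [5]. The estimates of the duality gap and of the negative part of the right-hand side are in substance those of [2, 5]. Expressing the second-order term through the sum and the difference of the scaled directions is standard for short-step IPAs [3, 10]. One-norm measures of the shortfall occur in the work of Ai [1], and the second-order term is bounded in the one-norm in [2]. The closest relative of our main observation is the condition $|1-t^2-tp(t)|\le \mathrm{const}\cdot p(t)^2$, which Illés, Rigó and Török [6] *assume* in their short-step analysis; see also Lee and Yun [7, Definition 2.2]. Our contribution is to notice that a one-sided version holds automatically for the damped long step, and that it suffices to keep the iterates in the wide neighborhood. No result of these papers is used in our proofs.

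Section 2 sets up the Newton step. Section 3 states the algorithm and proves the theorem. Section 4 relaxes the conditions on the constants, and Section 5 concludes.

**1.1. Notations.** Products, quotients, powers, functions and inequalities of vectors are meant componentwise, and $\mathbf e$ is the all-ones vector. We write $\mathbf a^+=\max\{\mathbf a,\mathbf 0\}$ and $\mathbf a^-=\min\{\mathbf a,\mathbf 0\}$. The Euclidean norm is $\|\cdot\|$ and the one-norm is $\|\cdot\|_1$, so that $\|\mathbf a\|\le\|\mathbf a\|_1\le\sqrt n\|\mathbf a\|$ for $\mathbf a\in\mathbb R^n$.

## 2. Theoretical background of the algorithm.

Let $A\in\mathbb R^{m\times n}$ have full row rank. We study the LP pair

$$\min\{\mathbf c^T\mathbf x: A\mathbf x=\mathbf b,\ \mathbf x\ge\mathbf 0\},\qquad \max\{\mathbf b^T\mathbf y: A^T\mathbf y+\mathbf s=\mathbf c,\ \mathbf s\ge\mathbf 0\}.$$

Denote by $\mathcal F_+$ the set of feasible triples $(\mathbf x,\mathbf y,\mathbf s)$ with $\mathbf x,\mathbf s>\mathbf 0$. A feasible triple is *$\varepsilon$-optimal* if $\mathbf x^T\mathbf s\le\varepsilon$. Fix $\tau\in(0,1)$. For a point of $\mathcal F_+$ put

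$$\mu=\frac{\mathbf x^T\mathbf s}{n},\qquad \mathbf v=\sqrt{\frac{\mathbf x\mathbf s}{\tau\mu}},\qquad\text{so that}\qquad \|\mathbf v\|^2=\frac n\tau. \tag{2.1}$$

In particular, no coordinate of $\mathbf v$ exceeds $t^*=\sqrt{n/\tau}$.

The search direction is specified by a function $p:(\xi,t^*]\to\mathbb R$, where $\xi\in[0,1)$. The AET technique with transformation $\varphi$ yields $p(t)=(\varphi(1)-\varphi(t^2))/(t\varphi'(t^2))$, but $p$ need not have this form or be continuous. When $\mathbf v>\xi\mathbf e$, we put $\mathbf p=p(\mathbf v)$ and solve the two nonsingular systems

$$A\Delta\mathbf x_\pm=\mathbf 0,\qquad A^T\Delta\mathbf y_\pm+\Delta\mathbf s_\pm=\mathbf 0,\qquad \mathbf s\Delta\mathbf x_\pm+\mathbf x\Delta\mathbf s_\pm=\tau\mu\,\mathbf v\mathbf p^\pm. \tag{2.2}$$

For step-lengths $\alpha=(\alpha_1,\alpha_2)$, let $\Delta\mathbf x=\alpha_1\Delta\mathbf x_-+\alpha_2\Delta\mathbf x_+$ and $\mathbf x(\alpha)=\mathbf x+\Delta\mathbf x$, and likewise for $\mathbf y$ and $\mathbf s$. The new point satisfies the equality constraints. We write $\mu(\alpha)$, $\mathbf v(\alpha)$ and $\mathbf p(\alpha)$ for the values of $\mu$, $\mathbf v$ and $\mathbf p$ there.

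Set $\mathbf{dx}=\mathbf v\Delta\mathbf x/\mathbf x$ and $\mathbf{ds}=\mathbf v\Delta\mathbf s/\mathbf s$. By (2.2),

$$\mathbf{dx}+\mathbf{ds}=\mathbf q:=\alpha_1\mathbf p^-+\alpha_2\mathbf p^+,\qquad \mathbf{dx}^T\mathbf{ds}=\frac{\Delta\mathbf x^T\Delta\mathbf s}{\tau\mu}=-\frac{\Delta\mathbf y^TA\Delta\mathbf x}{\tau\mu}=0. \tag{2.3}$$

We have $\mathbf x(\alpha)=(\mathbf x/\mathbf v)(\mathbf v+\mathbf{dx})$ and $\mathbf s(\alpha)=(\mathbf s/\mathbf v)(\mathbf v+\mathbf{ds})$. Hence the new products, measured against the *current* target $\tau\mu$, are

$$\mathbf w:=\frac{\mathbf x(\alpha)\mathbf s(\alpha)}{\tau\mu}=(\mathbf v+\mathbf{dx})(\mathbf v+\mathbf{ds})=\mathbf v^2+\mathbf v\mathbf q+\mathbf{dx}\,\mathbf{ds}. \tag{2.4}$$

## 3. The algorithmic framework and its analysis.

The function class of [5] is defined by four properties, in which $c,r>0$ are constants.

- (P₁) $p(t)\ge1-t^2$ on $(\xi,1)$.
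- (P₂) $p(t)\ge-c(t-1/t)$ on $[1,t^*]$.
- (P₃) $p(t)\le-r(t-1/t)$ on $[1,t^*]$.
- (P₄) $p(t)\le\varrho(1-t^2)$ on $(\eta,1)$, for some $\varrho\in[1,2)$ and $\eta\in(\xi,1)$.

The iterates are kept in the wide neighborhood

$$\mathcal W(\tau,\beta)=\{(\mathbf x,\mathbf y,\mathbf s)\in\mathcal F_+:\ \mathbf v>\xi\mathbf e,\ \|\mathbf p^+\|\le\beta\},$$

and the parameters are subject to the following conditions.

- (C₁) $0<\beta<\frac23(1-\xi^2)$ and $0<\tau<1$.
- (C₂) $\delta:=(1-\tau)r-c\sqrt{\beta\tau}>0$.
- (C₃) $\displaystyle 1-\sqrt{1-\beta}+\frac1{2(1-\sqrt{\beta\tau})}\le\frac{1-t^2}{p(t)}$ for $t\in\left[\sqrt{1-\tfrac32\beta},\,1\right)$.

Property (P₄) serves only to make (C₃) attainable, so it does not appear in the theorem below. The *reference step* is

$$\alpha_1=\frac1c\sqrt{\frac{\beta\tau}{n}},\qquad\alpha_2=1.$$

> **Algorithm 3.1.**
>
> **Input:** the LP data, $p$, $\tau$, $\beta$, $\varepsilon>0$, and $(\mathbf x_0,\mathbf y_0,\mathbf s_0)\in\mathcal W(\tau,\beta)$.
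>
> Starting from this point, repeat while $\mathbf x^T\mathbf s>\varepsilon$:
>
> 1. Solve the systems (2.2).
> 2. Take the reference step, or any step that ends in $\mathcal W(\tau,\beta)$ and gives a duality gap at least as small.

This formulation includes the fixed-step method of [5, Theorem 3.12]. It also includes any line search that minimizes the gap within $\mathcal W(\tau,\beta)$ over a range containing the reference step, as in [5, Algorithm 3.1].

**3.1. Convergence analysis.** In both lemmas we assume that (P₁)–(P₃) hold, that $(\mathbf x,\mathbf y,\mathbf s)\in\mathcal W(\tau,\beta)$, and that $0<\alpha_1\le1/c$ and $\alpha_2=1$. The first lemma collects three scalar inequalities.

**Lemma 3.1.** *For every index $i$,*

$$1-v_i^2-v_iq_i\le(q_i^+)^2, \tag{3.1}$$

$$q_i\ge-c\alpha_1v_i, \tag{3.2}$$

$$v_iq_i\le r\alpha_1(1-v_i^2)+q_i^+. \tag{3.3}$$

*Proof.* If $v_i<1$, then (P₁) gives $q_i=p_i\ge1-v_i^2\ge1-v_i>0$. Therefore

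$$1-v_i^2-v_iq_i\le(1-v_i)q_i\le q_i^2,$$

which is (3.1). Inequalities (3.2) and (3.3) follow from $q_i>0$ and $v_i<1$.

If $v_i\ge1$, then (P₂) and (P₃) give $q_i=\alpha_1p_i\le0$ and

$$-c\alpha_1(v_i^2-1)\le v_iq_i\le-r\alpha_1(v_i^2-1).$$

The right inequality is (3.3). The left one implies (3.2), and also (3.1) because $c\alpha_1\le1$. ∎

Summing these inequalities describes the effect of a step.

**Lemma 3.2.** *We have*

$$\|(\mathbf e-\mathbf w)^+\|_1\le\|\mathbf p^+\|^2+\frac{c^2\alpha_1^2n}{4\tau}, \tag{3.4}$$

$$\frac{\mu(\alpha)}{\mu}\le1-(1-\tau)r\alpha_1+\frac\tau n\|\mathbf p^+\|_1. \tag{3.5}$$

*Moreover, if $\mathbf w>\mathbf 0$, then the new point belongs to $\mathcal F_+$.*

*Proof.* Let $\mathbf z=\mathbf{dx}-\mathbf{ds}$. By (2.3), $4\,\mathbf{dx}\,\mathbf{ds}=\mathbf q^2-\mathbf z^2$ and $\|\mathbf z\|=\|\mathbf q\|$. From (2.4) and (3.1),

$$1-w_i=(1-v_i^2-v_iq_i)-\tfrac14q_i^2+\tfrac14z_i^2\le\tfrac34(q_i^+)^2+\tfrac14z_i^2.$$

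The right-hand side is nonnegative, so it also bounds $(1-w_i)^+$. Summation gives

$$\|(\mathbf e-\mathbf w)^+\|_1\le\tfrac34\|\mathbf q^+\|^2+\tfrac14\|\mathbf q\|^2=\|\mathbf q^+\|^2+\tfrac14\|\mathbf q^-\|^2.$$

Here $\mathbf q^+=\mathbf p^+$, and $\|\mathbf q^-\|^2\le c^2\alpha_1^2n/\tau$ by (3.2) and (2.1). This proves (3.4).

Next, (2.4), (2.3) and (2.1) give $\mu(\alpha)/\mu=\frac\tau n\mathbf e^T\mathbf w=1+\frac\tau n\mathbf v^T\mathbf q$. Summing (3.3) gives $\mathbf v^T\mathbf q\le r\alpha_1(n-n/\tau)+\|\mathbf p^+\|_1$, and (3.5) follows.

Finally, the numbers $v_i+dx_i$ and $v_i+ds_i$ have product $w_i$, and their sum is $2v_i+q_i\ge v_i>0$ by (3.2). If $w_i>0$, both are positive, and hence so are $x_i(\alpha)$ and $s_i(\alpha)$. ∎

**3.2. Complexity of the algorithm.** We now insert the reference step into Lemma 3.2 and obtain [5, Theorem 3.12], including the explicit bound found in its proof.

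**Theorem 3.3.** *Assume (P₁)–(P₃) and (C₁)–(C₃). From any point of $\mathcal W(\tau,\beta)$, the reference step leads to a point of $\mathcal W(\tau,\beta)$ with $\mu(\alpha)\le(1-\delta\alpha_1)\mu$. Consequently, if $(\mathbf x_0,\mathbf y_0,\mathbf s_0)\in\mathcal W(\tau,\beta)$ and $0<\varepsilon<\mathbf x_0^T\mathbf s_0$, then Algorithm 3.1 finds an $\varepsilon$-optimal solution in at most*

$$\left\lceil\frac c\delta\sqrt{\frac n{\beta\tau}}\,\log\frac{\mathbf x_0^T\mathbf s_0}{\varepsilon}\right\rceil$$

*iterations. For fixed $c,r,\beta,\tau$, this is $O\big(\sqrt n\log(\mathbf x_0^T\mathbf s_0/\varepsilon)\big)$.*

*Proof.* Put $\lambda=\beta+\frac14$. By (C₁), $\lambda<1$. The left-hand side of (C₃) is at least

$$\tfrac32-\sqrt{1-\beta}=\lambda+\left(\sqrt{1-\beta}-\tfrac12\right)^2\ge\lambda.$$

Since $p>0$ on $(\xi,1)$, conditions (C₁) and (C₃) therefore imply

$$\lambda\beta<1-\xi^2\qquad\text{and}\qquad\lambda p(t)\le1-t^2\ \text{ on }\left[\sqrt{1-\lambda\beta},\,1\right). \tag{3.6}$$

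The reference step has $c\alpha_1<1$, so Lemma 3.2 applies. Using $\|\mathbf p^+\|\le\beta$ and $\|\mathbf p^+\|_1\le\sqrt n\beta$, we get

$$\|(\mathbf e-\mathbf w)^+\|_1\le\beta^2+\frac\beta4=\lambda\beta,\qquad \frac{\mu(\alpha)}\mu\le1-(1-\tau)r\alpha_1+\frac{\tau\beta}{\sqrt n}=1-\delta\alpha_1.$$

The first inequality gives $\mathbf w\ge(1-\lambda\beta)\mathbf e>\mathbf 0$, so the new point is in $\mathcal F_+$. The second, with (C₂), gives $0<\mu(\alpha)<\mu$. Thus

$$\mathbf v(\alpha)^2=\frac{\mu}{\mu(\alpha)}\,\mathbf w\ge\mathbf w\ge(1-\lambda\beta)\mathbf e>\xi^2\mathbf e.$$

We apply (3.6) to the coordinates of $\mathbf v(\alpha)$ that are below 1. At the other coordinates $p\le0$ by (P₃). Hence

$$\|\mathbf p(\alpha)^+\|\le\|\mathbf p(\alpha)^+\|_1\le\frac1\lambda\|(\mathbf e-\mathbf v(\alpha)^2)^+\|_1\le\frac1\lambda\|(\mathbf e-\mathbf w)^+\|_1\le\beta,$$

and the new point is in $\mathcal W(\tau,\beta)$.

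By induction, all iterates lie in $\mathcal W(\tau,\beta)$ and satisfy $\mathbf x_k^T\mathbf s_k\le\exp(-k\delta\alpha_1)\,\mathbf x_0^T\mathbf s_0$, where $\alpha_1$ is the reference value. The iteration bound follows. ∎

## 4. Weaker conditions on the constants.

The proof is complete at this point. This section records two by-products. First, apart from $\beta,\tau\in(0,1)$, conditions (C₁) and (C₃) were used only to obtain (3.6).

**Corollary 4.1.** *Theorem 3.3 remains true if (C₁) and (C₃) are replaced by $\beta,\tau\in(0,1)$ and (3.6), with $\lambda=\beta+\frac14$.*

Unlike (C₃), condition (3.6) does not involve $\tau$. As an example, take the classical direction $p(t)=1/t-t$, with $\xi=0$ and $c=r=1$. Then (3.6) reduces to $\lambda^2\le1-\lambda\beta$, so $\beta=\frac12$ and $\tau=\frac14$ satisfy both (3.6) and (C₂). With this $\beta$, condition (C₃) fails at $t=\frac12$ for every $\tau$.

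Second, both terms on the right of (3.4) are quadratic. For this reason, the restriction $\varrho<2$ in (P₄) can be dropped if the step-length is adjusted.

**Corollary 4.2.** *Assume (P₁)–(P₃), and let $p(t)\le\varrho(1-t^2)$ on $(\eta,1)$ for some $\varrho\ge1$ and $\eta\in(\xi,1)$. Choose $\beta,\tau\in(0,1)$ small enough that*

$$2\varrho\beta\le1,\qquad2\beta^2<1-\eta^2,\qquad\delta':=(1-\tau)r-\tfrac12c\sqrt\tau>0.$$

*Use $\alpha_1=\frac{2\beta}c\sqrt{\tau/n}$, $\alpha_2=1$ as the reference step. If $(\mathbf x_0,\mathbf y_0,\mathbf s_0)\in\mathcal W(\tau,\beta)$ and $0<\varepsilon<\mathbf x_0^T\mathbf s_0$, then Algorithm 3.1 stays in $\mathcal W(\tau,\beta)$ and finds an $\varepsilon$-optimal solution in at most*

$$\left\lceil\frac c{2\beta\delta'}\sqrt{\frac n\tau}\,\log\frac{\mathbf x_0^T\mathbf s_0}\varepsilon\right\rceil$$

*iterations.*

*Proof.* Since $c\alpha_1\le2\beta\le1$, Lemma 3.2 applies. It gives $\|(\mathbf e-\mathbf w)^+\|_1\le2\beta^2$ and $\mu(\alpha)\le(1-\delta'\alpha_1)\mu$. As before, the new point is in $\mathcal F_+$, and $\mathbf v(\alpha)^2\ge\mathbf w\ge(1-2\beta^2)\mathbf e>\eta^2\mathbf e$. Therefore

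$$\|\mathbf p(\alpha)^+\|\le\varrho\|(\mathbf e-\mathbf w)^+\|_1\le2\varrho\beta^2\le\beta.$$

The iterations are counted as in Theorem 3.3. ∎

## 5. Conclusion.

We reproved the complexity theorem of E.-Nagy and Varga under its original assumptions, using only the orthogonality of the scaled directions and three scalar inequalities. The iterates stay in the wide neighborhood for the reason familiar from short-step methods: the error left by a step is quadratic in its right-hand side. In the long-step setting, only the products that fall below the target have to be counted. The same estimate admits a larger set of parameters and, with an adjusted step-length, any finite constant $\varrho\ge1$ in (P₄).
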